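# Constant-Competitive Oblivious Routing in Every Undirected Graph after an $n^\varepsilon$ Change of Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every undirected network has an $O(\log n)$-competitive oblivious routing, and this bound is tight. Hajiaghayi, Kleinberg, Leighton and Räcke examined whether a more forgiving model admits a constant ratio. Using grids and expanders, they showed that neither random demands nor the throughput objective does.

We show that no topology is an obstacle by itself. For every $\varepsilon\in(0,1/2]$ and every undirected $n$-node network, one can lower each edge capacity by a factor of at most $n^\varepsilon$ so that the new network has an oblivious routing of competitive ratio $O(\varepsilon^{-4}\log(1/\varepsilon))$. The ratio is measured against the optimum for the new capacities, and it also bounds their multicommodity flow-cut gap. The proof is existential.

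A polynomial change is necessary: in certain series-parallel graphs, changing the capacities by a factor of at most $W$ always leaves a ratio of $\Omega(\log n/\log 2W)$. The best possible bound is therefore polynomial in $1/\varepsilon$. We also construct, for each fixed $\delta>0$, bounded-degree graphs with unit capacities, edge expansion at least $1/\log^{1+\delta}n$, and constant competitive ratio.

## 1 Introduction

An oblivious routing fixes a flow for every pair of nodes before the demands are known. Its competitive ratio compares the resulting congestion with that of the best routing chosen with knowledge of the demands. In undirected graphs the worst-case ratio is $\Theta(\log n)$ [3, 17, 21].

It is natural to ask what must be given up to make this ratio constant. Hajiaghayi, Kleinberg, Leighton and Räcke [12] ruled out two answers. With independent demands from a known distribution, the ratio can still be $\Omega(\log n/\log\log n)$ in a graph built from a grid. With throughput in place of congestion, the same bound holds in certain expanders.

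Both constructions use uniform capacities, so they do not tell us whether the difficulty lies in the topology or in the capacities. The distinction matters to a designer who cannot move links but can choose their bandwidth. Two extremes are understood. If capacities may change only by a constant factor, the logarithmic lower bound survives. If they may change by a factor $n^2$, one can keep a maximum spanning tree and make all other edges negligible.

We prove that any fixed positive power of $n$ already suffices, in every graph. Consequently, no lower bound for oblivious routing in undirected graphs that grows with $n$ can hold for all capacities within a polynomial range.

**1.1 Related Work.** Valiant and Brebner [23] analyzed oblivious routing in the hypercube. Räcke obtained a polylogarithmic ratio for all undirected graphs [20], and later the ratio $O(\log n)$ [21]. This matches the lower bound for grids [3, 17]. Goranci, Henzinger, Räcke and Sricharan [7] recently achieved $O(\log n)$ with a single electrical flow. They choose resistances and keep the capacities fixed. Lower bounds in relaxed models appear in [12] and, for semi-oblivious routing in grids and series-parallel graphs, in [11]. The flow-cut gap is $\Omega(\log n)$ in bounded-degree expanders [16].

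We know of no earlier $o(\log n)$ bound for general graphs, on either the competitive ratio or the flow-cut gap, after an $n^\varepsilon$ change of capacities with small $\varepsilon$. The closest analogue is the metric Ramsey theorem [2, 18]: every $n$-point metric has $n^{1-\varepsilon}$ points that embed into an ultrametric with distortion $O(1/\varepsilon)$. In our setting every node and edge is kept.

Our proofs use several known ideas.

- Clusters with well-linked boundaries come from [20, 4, 8].
- Working in a moving window of edge weights comes from [1].
- We find expanding subgraphs by maximizing a modified density, following Komlós and Szemerédi [14] and Tomon [22].
- Lemma 3.2 is related to the short-path routers and length-constrained expanders of [6, 10].
- Claim A.2 is the minor-embedding argument of Plotkin, Rao and Smith [19] and of Krivelevich and Nenadov (see [15] and also [5]).
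- Section 4 uses the diamond graphs of [13], and the recursion in Section 5 resembles DCell [9].

**1.2 Our Results.** The main result is Theorem 2.1. Every undirected network with capacities $c$ has capacities $n^{-\varepsilon}c\le c'\le c$ under which some oblivious routing is $O(\varepsilon^{-4}\log(1/\varepsilon))$-competitive. By scaling, one may equally raise each capacity by a factor of at most $n^\varepsilon$. Both the routing and the optimum use the new capacities.

The guarantee holds for all demand matrices. It therefore covers the random demand model and, by [12, Theorem 4.1], the throughput model. It even holds against the cut lower bound on congestion, so every network is within a factor $n^\varepsilon$ of one whose flow-cut gap depends only on $\varepsilon$. Taking $\varepsilon=1/\log\log n$ gives a ratio polynomial in $\log\log n$ after an $n^{o(1)}$ change.

Theorem 4.1 shows that for $\varepsilon\ge1/\log n$ the bound cannot be improved beyond $\Omega(1/\varepsilon)$, even in series-parallel graphs. Theorem 5.1 treats the case in which the topology may be chosen. There, a constant ratio is compatible with bounded degree, unit capacities and expansion $1/\log^{1+\delta}n$.

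The main proof repeatedly contracts clusters. If the edges leaving a cluster are weak enough, the competitive ratio does not accumulate from one contraction to the next. The difficulty is to limit how much any one edge is weakened in total. We show that one of two things is always possible. Either some cluster is so large that its growth in size pays for the weakening, or a slight weakening lets us remove almost all of the remaining capacity.

**1.3 Basic Definitions.** Graphs are undirected and have positive capacities $c$. We write $E(X)$ for the edges inside $X$, $c(X,Y)$ for the capacity between $X$ and $Y$, and $\deg(v)$ for the total capacity at $v$. Functions on nodes or edges are extended to sets by summation. Parallel edges may be merged, since flow can be split among them in proportion to capacity. For a partition $\mathcal S$ of the nodes, $H/\mathcal S$ is obtained by contracting the parts and deleting loops. Logarithms are to base 2.

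An *oblivious routing* specifies a unit flow $f_{st}$ for every pair $s,t$. It is *$\rho$-competitive* if it routes every demand matrix with at most $\rho$ times the optimum congestion.

We view flows as signed vectors indexed by edges. Absolute values and inequalities between vectors are coordinatewise. A *linear routing* consists of unit flows $f_v$ from each node $v$ to one common probability distribution on the nodes. It defines the oblivious routing $f_{st}=f_s-f_t$. We say that it has *ratio* $\rho$ if
$$\sum_{uv\in E}c(uv)\,|f_u-f_v|\le\rho\,c .$$

**LEMMA 1.1.** *Let $f$ have ratio $\rho$. If the demand of $D$ across every cut is at most $\kappa$ times the capacity of the cut, then $\sum_{s,t}D_{st}|f_s-f_t|\le\kappa\rho\,c$. In particular, $f$ is $\rho$-competitive and the flow-cut gap is at most $\rho$.*

*Proof.* Fix an edge $e$ and integrate the hypothesis for the cuts $\{v:f_v(e)>x\}$ over $x\in\mathbb R$. This gives $\sum D_{st}|f_s(e)-f_t(e)|\le\kappa\sum c(uv)|f_u(e)-f_v(e)|$. $\square$

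The only substantial result that we import is the following. Räcke's routing is a convex combination of tree routings and is therefore linear.

**THEOREM 1.1.** (Räcke [21]) *Every connected graph with at most $N$ nodes has a linear routing of ratio $O(\log N)$.*

## 2 The general case

In this section we prove the main theorem, assuming one lemma that is proved in Section 3.

**THEOREM 2.1.** *Let $G$ be a connected undirected graph with $n$ nodes and capacities $c$, and let $0<\varepsilon\le1/2$. There are capacities $n^{-\varepsilon}c\le c'\le c$ such that $(G,c')$ has a linear routing of ratio $O(\varepsilon^{-4}\log(1/\varepsilon))$.*

We begin with the reason why the ratio need not accumulate.

**LEMMA 2.1.** *Let $\mathcal S$ be a partition of the node set $V$ of $H$. Suppose that $H/\mathcal S$ has a linear routing $F$ of ratio $\rho_2$, and that every $H[S]$, $S\in\mathcal S$, has a linear routing $g$ of ratio $\rho_1$ with*
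$$\sum_{v\in S}c(v,V\setminus S)\,|g_v|\le c/2. \tag{2.1}$$
*Then $H$ has a linear routing $f$ of ratio $\max\{\rho_2,\ \rho_1+(1+\rho_2)/2\}$.*

*Moreover, let $b\ge0$ be node weights with $\sum_S b(S)|F_S|\le c/2$. Then $\sum_v b(v)|f_v|$ is at most $c/2$ on edges between parts, and at most $\sum_{v\in S}\big(b(v)+c(v,V\setminus S)/2\big)|g_v|$ on $E(S)$.*

*Proof.* Lift a flow $x$ in $H/\mathcal S$ to the flow $x^\uparrow=x+\sum_{e=(u,v)}x(e)(g_v-g_u)$ in $H$. For $v\in S$ put $f_v=g_v+F_S^\uparrow$. These flows all end in the same distribution. On edges between parts they agree with $F$, which gives both statements there.

On $E(S)$ we have $|x^\uparrow|\le\sum_e|x(e)||g_{v(e)}|$, where $e$ runs over the edges leaving $S$ and $v(e)$ is the end of $e$ in $S$. This gives the second statement. It also bounds $\sum c(uv)|f_u-f_v|$ on $E(S)$ by
$$\rho_1c+(1+\rho_2)\sum_{v\in S}c(v,V\setminus S)|g_v| ,$$
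and (2.1) completes the proof. $\square$

A *ported graph* is a graph with node weights $b>0$, which stand for traffic entering from outside. The *volume* of $v$ is $d(v)=b(v)+\deg(v)$. For $v\in S$ we put $b^S(v)=b(v)+c(v,V\setminus S)$. Under contraction, the weights $b$ add up.

**DEFINITION 2.1. (DESIGN)** *A $(\lambda,\rho)$-design for a node set $S$ in a ported graph consists of capacities $c\le c'\le\lambda c$ on $E(S)$ and a linear routing $f$ of ratio $\rho$ in $(H[S],c')$ such that $\sum_{v\in S}b^S(v)|f_v|\le c'/2$. We call $\lambda$ its cost.*

A single node has a $(1,0)$-design.

**LEMMA 2.2.**

*(a) Suppose that a set of nodes of $H/\mathcal S$ has a $(\lambda_2,\rho_2)$-design, and that each corresponding part has a $(\lambda_1,\rho_1)$-design. Then the union $X$ of these parts has a $(\lambda_1\lambda_2,\rho_1+\rho_2+1)$-design.*

*(b) Suppose that $0\le x\le c$ on $E(S)$, and that a linear routing $f$ in $H[S]$ satisfies $\sum x(uv)|f_u-f_v|\le\rho x$ and $\sum_{v\in S}d(v)|f_v|\le\lambda x$. Then $S$ has a $(2\lambda+1,\rho+1)$-design.*

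*Proof.* (a) Multiply the capacities in the designs of the parts by $\lambda_2$, and apply Lemma 2.1 to $H[X]$ with weights $b^X$. Both (2.1) and the last condition of a design follow from $b^X(v)+\lambda_2c(v,X\setminus S)\le\lambda_2b^S(v)$.

(b) Take $c'=c+2\lambda x$. Both $\sum_{uv\in E(S)}c(uv)|f_u-f_v|$ and $\sum b^S(v)|f_v|$ are at most $\sum d(v)|f_v|\le c'/2$. $\square$

Let $\gamma=\min\{\varepsilon/510,\gamma_0\}$, where $\gamma_0$ is a sufficiently small absolute constant. Put
$$a=100\gamma,\qquad \Lambda=\gamma^{-50/\gamma},\qquad M=\Lambda^{1/\gamma},\qquad N_0=M^{2/\gamma^2},\qquad N=MN_0 .$$
Let $\rho_0$ be a sufficiently large constant multiple of $\log N=\Theta(\gamma^{-4}\log(1/\gamma))$. The next lemma is proved in Section 3.

**LEMMA 2.3.** *Let $H$ be a ported graph in which some nodes are called terminals and every edge has a terminal end. Then one of the following holds.*

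1. *Some set with $t\ge M$ terminals has a $(t^{a/2},\rho_0)$-design.*
2. *The nodes can be partitioned into sets with $(\Lambda^\gamma,\rho_0)$-designs so that the edges between different sets have total capacity at most $b(V)/10$.*

We now describe the construction. By Theorem 1.1 we may assume $n>N$, so $\Lambda\le n^\gamma$. We may also assume that $G$ has no parallel edges. We maintain a contraction $H$ of $G$ with *current capacities* $\tilde c$, starting from $(G,c)$. For a node $v$ of $H$, let $p(v)$ be the number of nodes of $G$ that it contains.

A *move* contracts the parts of a partition of $V(H)$. Consider an edge $uv$ with $u\in S$ and $v\in S'\ne S$. Its current capacity is multiplied by the two *growth factors* $(p(u)/p(S))^a$ and $(p(v)/p(S'))^a$. The move may also *damp* the edge, which means multiplying its capacity by $\Lambda^{-\gamma}$. Let $c^+$ denote the resulting capacities.

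The move is *legal* if every part $S$ has *final capacities* $n^{-3a}\tilde c\le c'\le\tilde c$ on $E(S)$ and a linear routing $g$ of ratio $\rho_0+1$ in $(H[S],c')$ with
$$\sum_{v\in S}c^+(v,V(H)\setminus S)\,|g_v|\le c'/2. \tag{2.2}$$
Singleton parts meet this requirement trivially. For other parts we use the following test.

**CLAIM 2.1.** *Suppose that $S$ has a $(\lambda,\rho_0)$-design, $\lambda\le n^a$, in a subgraph $H'$ of $(H,\tilde c)$ with node weights $b\ge n^{-2a}\deg_H$. Suppose also that*
$$c^+(v,V(H)\setminus S)\le b^S(v)/\lambda\qquad\text{for all }v\in S, \tag{2.3}$$
*where $b^S$ is computed in $H'$. Then $S$ meets the requirement.*

*Proof.* Divide the capacities of the design by $\lambda$, and give the other edges of $H[S]$ capacity $n^{-2a}\tilde c/\lambda$. These edges add a load of at most $\sum(b(v)/\lambda)|g_v|\le c'/2$. Inequality (2.2) follows from (2.3). $\square$

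**LEMMA 2.4.** *Let $\Sigma\ge\tilde c(E(H))>0$. At least one of the following exists:*

- *a legal move that damps no edge and reduces the number of nodes;*
- *a legal move that damps only edges with $\tilde c(e)\ge\Sigma/(\Lambda^2n^4)$ and leaves total capacity at most $3\Sigma/\Lambda$.*

*Proof.* Put $m=\Lambda^{1/a}$ and $\xi=\Sigma/(\Lambda n^2)$. The *class* of $v$ is $\lfloor\log_mp(v)\rfloor$. Degrees refer to $(H,\tilde c)$.

We build a partition in steps $i=\lfloor\log_mn\rfloor,\dots,0$, placing nodes into parts and marking some edges. At the start of step $i$, all unplaced nodes have class at most $i$. Those of class $i$ or $i-1$ are the terminals of the step. Let $H_i$ consist of the unplaced nodes and those edges between them that have a terminal end. For a node $v$ of class $i-j$ put
$$b_i(v)=\xi+\begin{cases}\deg(v)/\Lambda+\tilde c(\text{marked edges at }v)&\text{if }j\le1,\\ \deg(v)/\Lambda^{j-1}&\text{if }j\ge2.\end{cases}$$
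In both cases $b_i(v)\ge\Lambda^{-1-j}\deg(v)\ge n^{-2a}\deg(v)$. Apply Lemma 2.3 to $(H_i,b_i)$.

Suppose that it returns a set $S$ with $t\ge M$ terminals. Then $p(S)\ge tm^{i-1}$. Since $t^{a/2}\ge\Lambda^3$, a node of class $i-j$ in $S$ has growth factor at most
$$\Lambda^{2-j}t^{-a}\le\Lambda^{-1-j}t^{-a/2}.$$
So (2.3) holds with $\lambda=t^{a/2}$. We discard the earlier steps and contract $S$ alone, which is a move of the first kind.

We may thus assume that every step returns a partition of $H_i$. We *place* the parts that contain a node of class $i$, and we *mark* the edges of $H_i$ that leave them. The nodes in the other parts remain unplaced. After step 0 all nodes are placed. We contract the placed parts and damp every surviving edge with $\tilde c(e)\ge\Sigma/(\Lambda^2n^4)$. Note the following.

$(*)$ A node of class $i-j$, $j\ge2$, placed in step $i$ has growth factor at most $\Lambda^{1-j}\le1/\Lambda$.

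We check (2.3) with $\lambda=\Lambda^\gamma$ for a node $v$ in a part $S$ placed in step $i$. The undamped edges have total capacity at most $n^2\Sigma/(\Lambda^2n^4)\le\xi/\lambda$. It therefore suffices to show that the growth factors alone reduce the capacity leaving $S$ at $v$ to at most $b_i^S(v)-\xi$.

If $v$ is not a terminal, this follows from $(*)$. If $v$ is a terminal, then every such edge belongs to $H_i$, or was marked earlier, or leads to a node placed earlier as a non-terminal. The first two kinds are counted in full in $b_i^S(v)$. By $(*)$, the third kind contributes at most $\deg(v)/\Lambda$. So the move is legal.

Let $C$ be the total capacity of the marked edges. Once marked, an edge has at most one unplaced end, and that end is a terminal in at most two steps. There are at most $n$ steps. Hence
$$10C\le\sum_ib_i(V(H_i))\le n^2\xi+2\Sigma\Big(\frac2\Lambda+\sum_{j\ge2}\Lambda^{1-j}\Big)+2C\le\frac{9\Sigma}\Lambda+2C,$$
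so $C\le2\Sigma/\Lambda$. An unmarked edge between different parts has an end that was placed as a non-terminal, so by $(*)$ it shrinks by a factor of at least $\Lambda$. The new total capacity is at most $3\Sigma/\Lambda$. $\square$

*Proof of Theorem 2.1.* Start with $\Sigma=c(E)$ and apply Lemma 2.4 as long as edges remain. After each move of the second kind, replace $\Sigma$ by $3\Sigma/\Lambda$.

The growth factors of an edge telescope to at least $n^{-2a}$. Suppose that $e$ has been damped $J$ times, and let $\Sigma_1$ be the value of $\Sigma$ at the first of these moves. Then $c(e)\ge\Sigma_1/(\Lambda^2n^4)$, while
$$c(e)\,n^{-2a}\Lambda^{-\gamma J}\le\tilde c(e)\le\Sigma_1(3/\Lambda)^J .$$
It follows that $\Lambda^{J/2}\le(\Lambda^{1-\gamma}/3)^J\le\Lambda^2n^{4+2a}\le n^5$. Thus $\tilde c(e)\ge n^{-2a-10\gamma}c(e)$ at all times.

Every move reduces either the number of nodes or $\Sigma$ by a fixed factor. By the bound just proved, the process ends, and it ends with a single node. Each edge receives its final capacity when it falls inside a part, and
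$$c\ge c'\ge n^{-5a-10\gamma}c\ge n^{-\varepsilon}c .$$

Now undo the moves in reverse order, using the final capacities throughout. Capacities never increase, so (2.2) implies (2.1). By Lemma 2.1, a routing of ratio $2\rho_0+3$ after a move yields a routing of ratio
$$\rho_0+1+\frac{1+(2\rho_0+3)}2=2\rho_0+3$$
before it. Hence $(G,c')$ has a linear routing of this ratio. $\square$

## 3 Finding clusters

In this section we prove Lemma 2.3. Parallel edges are merged throughout. Since $\log N_0\ge\gamma^{-4}$ and $\gamma$ is small, each of the fixed polynomials in $\log s$ and $1/\gamma$ that occur below is at most $s^{\gamma^3}$ whenever $s\ge N_0$. Put
$$\eta=\frac1{\log^6N_0\cdot\log 2N}.$$
We start with clusters that have few terminals.

**LEMMA 3.1.** *Let $H$ be as in Lemma 2.3, and let $S$ contain between $1$ and $N$ terminals. Suppose that $c(U,S\setminus U)\ge\frac\eta4\min\{b^S(U),b^S(S\setminus U)\}$ for all $U\subset S$. Then $S$ has a $(\Lambda^\gamma,O(\log N))$-design.*

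*Proof.* The hypothesis implies that $H[S]$ is connected. Join distinct terminals $u,v\in S$ with capacity
$$Q(uv)=c(uv)+\sum_z\frac{c(zu)c(zv)}{c(z,S)},$$
where $z$ runs over the non-terminals of $S$. This graph embeds into $H[S]$ with congestion 1, along the edges $uv$ and the paths $uzv$. Theorem 1.1 therefore gives flows $f_u$ in $H[S]$, from the terminals to a common distribution, with $\sum Q(uv)|f_u-f_v|\le O(\log N)\,c$.

A non-terminal $z$ sends the fraction $c(zv)/c(z,S)$ of its unit to each neighbor $v\in S$ and continues along $f_v$. These first hops add a load of at most $c$. The remaining load due to the edges at $z$ is at most $\sum_{u,v}c(zu)c(zv)|f_u-f_v|/c(z,S)$. We obtain a linear routing in $H[S]$ of ratio $\rho=O(\log N)$.

Put $\mu=b^S/b^S(S)$ and $f'_v=f_v-\sum_u\mu(u)f_u$. The demands $D_{uv}=\mu(u)b^S(v)$ satisfy Lemma 1.1 with $\kappa=8/\eta$. Hence $\sum b^S(v)|f'_v|\le(8\rho/\eta)c$. Take $c'=(16\rho/\eta)c$. The cost is $O(\log^8N)\le\gamma^{-50}=\Lambda^\gamma$. $\square$

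Next we treat graphs in which every edge is small compared with the volume of one of its ends.

**LEMMA 3.2.** *Let $s\ge N_0$. Let $H'$ be obtained from a ported graph $H$ by deleting nodes and edges and lowering capacities. Suppose that $H'$ has a set of terminals and numbers $d'(v)\ge d(v)$ such that, with $D=d'(V(H'))$:*

- *the total capacity of $H'$ is at least $D/(2\log^6s)$;*
- *every terminal $u$ has $d'(u)\ge D/(4s^3)$;*
- *every edge of $H'$ can be written as $uv$, with $u$ a terminal and capacity at most $\delta d'(v)$.*

*Then some set with at least $s^{-16\gamma^3}/\delta$ terminals has an $(s^{17\gamma^3},O(\log N))$-design in $H$.*

*Proof.* We work in $H'$, writing $c$ for its capacities and $d$ for $d'$. Put
$$\alpha=\gamma^3,\quad R=4s^3,\quad r=\lceil2\alpha^{-1}\ln\alpha^{-1}\rceil,\quad h=2r+2=O(\log N).$$
Choose $U$ to maximize $c(E(U))/d(U)^{1+\alpha}$, and let $\omega=c(E(U))/d(U)$. The set $U$ contains a terminal, so $\omega\ge R^{-\alpha}/(2\log^6s)$.

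*Packing short paths.* Let $\sigma=\alpha\omega/(h\,d(U))$. Assign weights of maximum total to the directed simple paths in $U$ with at most $h$ edges, including one-node paths. The constraints are the edge capacities and a limit of $\sigma d(u)d(v)$ for each ordered pair of ends $(u,v)$. The saturated edges have total capacity at most $h\sigma d(U)^2=\alpha\omega d(U)$.

Choose $U'\subseteq U$ to maximize the capacity of the unsaturated edges inside it, divided by $d(U')$. By maximality, every $X\subseteq U'$ meets unsaturated edges of $E(U')$ of total capacity at least $(1-\alpha)\omega d(X)$.

Let $B_i$ be the ball of radius $i$ around a terminal of $U'$, using only these edges, and put $\beta_i=d(B_i)/d(U)$. By the choice of $U$,
$$(1-\alpha)\,\omega\beta_i\le c(E(B_{i+1}))/d(U)\le\omega\beta_{i+1}^{1+\alpha}.$$
Since $\beta_0\ge1/R$ and $(1+\alpha)^{-r}\le\alpha$, iterating gives $\beta_r\ge(1-\alpha)^{1/\alpha}R^{-\alpha}\ge R^{-\alpha}/4$.

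Let $B=B_{r+1}$. Any two nodes of $B$ are joined by an unsaturated path with at most $h$ edges, so every pair in $B$ has reached its limit. Let $\nu$ be the probability distribution proportional to the degrees in $H'[B]$. Then $\nu(v)\le1/2$ for all $v$. Put $K=\sigma\,(2c(E(B)))^2$. Lower the path weights so that each pair $(u,v)\in B^2$ carries exactly $K\nu(u)\nu(v)$ and other pairs carry nothing. We have
$$\theta:=\frac K{8d(U)}\ge\frac{\alpha\omega^3R^{-2\alpha}}{128h}\ge s^{-16\gamma^3}.$$

*Pruning.* Apply the following rules as long as possible.

1. If the paths containing $v$ have positive total weight below $\theta d(v)$, delete them.
2. If the paths starting at $u$ have positive total weight below $\frac34K\nu(u)$, delete them.

Rule 1 deletes weight at most $\theta d(U)=K/8$. A source that loses all its paths has lost more than a quarter of its weight to Rule 1. So the set $A$ of surviving sources has $\nu(A)\ge1/2$.

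Let $S$ be the set of nodes on surviving paths, and let $x\le c$ be the load of these paths. Each $u\in A$ keeps weight at least $K\nu(u)/4$ on paths with an edge, so $x(E(S))\ge K/8$. If $S$ has $t$ terminals, the third hypothesis gives $c(E(S))\le t\delta\,d(U)$. Therefore $t\ge\theta/\delta$.

*Routing.* For $u\in A$, let $y_u$ be the load of the surviving paths from $u$, divided by $K\nu(u)$. With this normalization, their ends form a measure that is at most $\nu$ and has mass at least $3/4$. For any $u,u'\in A$, the two measures overlap in mass at least $1/2$. So there is a unit flow from $u$ to $u'$ bounded by $2y_u+2y_{u'}$. Averaging over $u'$ according to $\nu$ conditioned on $A$ gives flows $g_u$ to a common distribution with $\sum_{u\in A}K\nu(u)|g_u|\le4x$.

For $v\in S$, let $w(v)\ge\theta d(v)$ be the weight of the surviving paths containing $v$. Define $f_v$ by choosing such a path in proportion to its weight, walking back to its source $u$, and following $g_u$. Each path has at most $h+1$ nodes, so
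$$\sum_{v\in S}w(v)|f_v|\le5(h+1)\,x .$$
The $x$-degree of $v$ is at most $2w(v)$. Thus Lemma 2.2(b) applies with $\rho=10(h+1)$ and $\lambda=5(h+1)/\theta$. $\square$

We now show that a large cluster exists whenever small sets span almost no edges.

**LEMMA 3.3.** *Let $H$ be as in Lemma 2.3. Suppose that $c(E)\ge d(V)/12$, and that $c(E(X))\le d(X)/\log^6N_0$ for every set $X$ with at most $N_0$ terminals. Then some set with $t\ge M$ terminals has a $(t^{44\gamma},O(\log N))$-design.*

*Proof.* Discard isolated non-terminals. The *owner* $o(z)$ of a non-terminal $z$ is a neighbor joined to $z$ with maximum capacity. The *rank* of $z$, and of every edge at $z$, is $\lfloor\log(d(z)/c(z,o(z)))\rfloor$. Edges between terminals have rank 0.

For a terminal $u$, let $X_u$ consist of $u$ and the nodes it owns, and put $\hat d(u)=d(X_u)$. For a set $Y$ of terminals, let $X_Y=\bigcup_{u\in Y}X_u$. By the hypotheses, the edges between different sets $X_u$ have total capacity at least $d(V)/16$.

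A *bundle* consists of all edges of one rank $i$ between two sets $X_u$ and $X_v$. We regard it as an edge $uv$. If its capacity is $y$, its *type* is $(i,j)$, where $j=\lfloor\log(\max\{\hat d(u),\hat d(v)\}/y)\rfloor\ge0$.

Since $\sum_{i,j}(i+1)^{-2}(j+1)^{-2}<4$, some type $(i,j)$ has total capacity at least $d(V)/(64\ell^4)$, where $\ell=\max\{i,j\}+1$. Group its bundles by capacity into ranges $[w,2w)$, with $w$ a power of two. Each terminal meets at most $j+2\le2\ell$ groups. So the capacity of some group $Q$ is at least $1/(128\ell^5)$ times the total $\hat d$ of its ends. Every end $u$ satisfies $w\le\hat d(u)\le2^{j+2}w$.

Let $\psi(x)=2-1/\log 2x$, which lies in $[1,2)$ for $x\ge1$. Let $Q(Y)$ denote the capacity of $Q$ inside $Y$. Choose a nonempty set $Y$ of ends to maximize
$$\frac{Q(Y)}{\hat d(Y)\,\psi(|Y|)}.$$
Put $s=|Y|$ and $\omega=Q(Y)/\hat d(Y)\ge1/(256\ell^5)$.

**CLAIM 3.1.** *We have $s>N_0$, $\ell\le2\log s$ and $\omega\ge1/\log^6s$.*

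*Proof.* Charging each bundle to its end with larger $\hat d$ gives $Q(Y)\le s2^{-j}\hat d(Y)$. If $i\ge1$, charging each edge to its non-terminal end gives $Q(Y)\le s2^{-i}\hat d(Y)$. Hence $s\ge\omega2^{\ell-1}\ge2^\ell/(512\ell^5)$.

Put $s'=\max\{s,N_0\}$. The last inequality forces $\ell\le2\log s'$, and so $\omega>1/\log^6s'$. If $s\le N_0$, the set $X_Y$ would violate the hypothesis of the lemma. $\square$

In particular, $\hat d(u)\ge\hat d(Y)/(2s^3)$ for all $u\in Y$. We distinguish three cases.

*Case 1: $2^i\ge s^{\gamma^2}$.* Apply Lemma 3.2 to the graph on $X_Y$ formed by the edges in the bundles of $Q[Y]$. Use $d'=\hat d$ at terminals, $d'=d$ elsewhere, and $\delta=2^{-i}$. Here $D\le2\hat d(Y)$. We obtain $t\ge s^{\gamma^2/2}$ terminals at cost $s^{17\gamma^3}\le t^{34\gamma}$.

In the other two cases $2^i<s^{\gamma^2}$. Each $u\in Y$ forms a star with the nodes of rank $i$ that it owns. Routing to the center and applying Lemma 2.2(b) gives this star a $(5s^{\gamma^2},2)$-design. Contract the stars. The new node $u$ has volume at most $\hat d(u)$, and the contracted graph contains $Q[Y]$. We find a design there and lift it by Lemma 2.2(a).

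*Case 2: $2^i<s^{\gamma^2}$ and $2^j\ge s^\gamma$.* Apply Lemma 3.2 to $Q[Y]$ with $d'=\hat d$ and $\delta=2^{-j}$. We obtain $t\ge s^{\gamma/2}$ terminals at total cost $5s^{\gamma^2+17\gamma^3}\le t^{4\gamma}$.

*Case 3: $2^i<s^{\gamma^2}$ and $2^j<s^\gamma$.* Put $\Delta=4s^\gamma$. Every $u\in Y$ has $\hat d(u)\le\Delta w$, and hence at most $\Delta$ neighbors in $Q[Y]$.

Let $Y_1\subset Y$ with $1\le|Y_1|\le s/2$. Comparing $Y$ with $Y_1$ and $Y\setminus Y_1$ in the maximization shows that the capacity of $Q$ between these two sets is at least
$$\frac\omega2\,\hat d(Y_1)\big(\psi(s)-\psi(s/2)\big)\ge\frac{w|Y_1|}{4\log^8s}.$$
So they are joined by at least $s^{-\gamma}|Y_1|$ bundles.

By Claim A.2, $Q[Y]$ contains the Hamming graph $K_q^k$ as a minor, where $k=O(1/\gamma)$, $q^k\ge s^{1/4}$, and each branch set has at most $s^{4\gamma}$ nodes. In each branch set, route to a root along a spanning tree. Lemma 2.2(b), with $x=w$ on the tree, gives a $(9s^{5\gamma},2)$-design.

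Contract the branch sets. Each new node has volume at most $4s^{5\gamma}w$. Claim A.1 and Lemma 2.2(b), with $x=w$ on the edges of $K_q^k$, give the set of new nodes a $(9s^{5\gamma},2k+1)$-design. Two applications of Lemma 2.2(a) yield a set with $t\ge s^{1/4}$ terminals and total cost at most $s^{11\gamma}\le t^{44\gamma}$.

In all three cases $t\ge s^{\gamma^2/2}\ge M$, and the ratio is $O(\log N)$. $\square$

*Proof of Lemma 2.3.* For a set $S$ with $t(S)$ terminals, put $\bar d(S)=b^S(S)$. Put $\pi(S)=1+\eta\log 2t(S)$ if $t(S)\ge1$, and $\pi(S)=1$ otherwise. Among all partitions whose parts have at most $N$ terminals, choose $\mathcal S$ to minimize
$$\sum_{S\in\mathcal S}\bar d(S)\,\pi(S).$$
For such parts, $1\le\pi\le1+1/\log^6N_0\le2$. Parts without terminals span no edges, so we may take them to be singletons.

Let $S$ be a part with a terminal, and let $U\subset S$ have $t(U)\le t(S)/2$. Then $\pi(U)\le\pi(S)-\eta$. Splitting off $U$ changes the objective by at most $4c(U,S\setminus U)-\eta\,b^S(U)$, so this quantity is nonnegative. By Lemma 3.1, every part has a $(\Lambda^\gamma,O(\log N))$-design.

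If some part has at least $M$ terminals, the first alternative holds. If the capacity $C$ between parts is at most $b(V)/10$, the second holds. Assume neither.

Consider $H/\mathcal S$, whose terminals are the parts that contain terminals. Its node volumes are $\bar d$, and its total volume is $b(V)+2C<12C$. A set $X$ of its nodes with at most $N_0$ terminals could be merged into a single admissible part. By minimality, in $H/\mathcal S$ we have
$$d(X)\le\big(1+1/\log^6N_0\big)\big(d(X)-2c(E(X))\big).$$
So $H/\mathcal S$ satisfies the hypotheses of Lemma 3.3. Lifting the resulting design by Lemma 2.2(a) gives a set with $t\ge M$ terminals and cost at most $\Lambda^\gamma t^{44\gamma}\le t^{a/2}$. $\square$

## 4 A lower bound in series-parallel graphs

In this section we show that a constant ratio can require a polynomial change of capacities. The bound applies to all oblivious routings, linear or not.

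The diamond graph $D_0$ is a single edge, whose ends are its *poles*. The graph $D_k$ consists of two parallel *branches*, each made of two copies of $D_{k-1}$ in series. For $k\ge1$ it has $n\le4^k$ nodes.

**THEOREM 4.1.** *If all capacities of $D_k$ lie in $[1,W]$, then every oblivious routing has competitive ratio at least $\frac{3k}{16(1+\ln W)}=\Omega(\log n/\log 2W)$.*

*Proof.* Fix a $\rho$-competitive routing. We may assume that its flows consist of simple paths. For a sub-diamond or branch $X$, let $\kappa(X)$ be the value of a maximum flow between its poles inside $X$. For a sub-diamond $X$ other than an edge, let $r(X)$ be the smaller value of $\kappa$ on its two branches, and let $\beta(X)=r(X)/\kappa(X)\le1/2$.

Choose a random chain $D_k=X_0\supset X_1\supset\dots\supset X_k$ as follows. Given $X_j$, choose a branch $B$ with probability $\kappa(B)/\kappa(X_j)$. Let $X_{j+1}$ be a uniformly random one of the two sub-diamonds forming $B$, and let $X'_{j+1}$ be the other. Put $u_{j+1}=\ln(\kappa(X_{j+1})/\kappa(B))\ge0$.

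The quantity $\ln(\kappa(X_j)/2^{k-j})$ always lies in $[0,\ln W]$. Given $X_j$, its expected increment is $\ln2-\mathrm H(\beta(X_j))+\mathbb E u_{j+1}$, where $\mathrm H$ is the binary entropy in nats. Pinsker's inequality gives $\ln2-\mathrm H(\beta)\ge2(\frac12-\beta)^2\ge\frac38-\beta$. Summing over $j$ yields
$$\sum_{j=1}^{k-1}\mathbb E\Big[\max\{0,\tfrac38-\beta(X_j)\}+u_j\Big]\le\ln W. \tag{4.1}$$

At level $j$, for $1\le j<k$, request $r(X_j)$ units between the poles of $X_j$ and $r(X'_j)$ units between the poles of $X'_j$. All requests together are feasible: the first uses the branch of $X_j$ that avoids $X_{j+1}$, the second uses $X'_j$, and these subgraphs are edge-disjoint.

Consider the oblivious flow for the requests of levels at most $j$. Let $L_j$ be the amount that passes through $X_j$ from pole to pole, and put $y_j=L_j/\kappa(X_j)$. Then $y_0=0$ and $y_j\le\rho$. Let $L_B$ be the part of $L_j$ that uses the chosen branch $B$. Then $L_B/\kappa(B)\le\rho$, and its conditional expectation is $y_j$.

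Let $X=X_{j+1}$ and $X'=X'_{j+1}$, where $j+1<k$. A simple path between the poles of either one stays inside it or passes through the other from pole to pole. Let $x$ and $x'$ be the fractions of the two requests that take the latter route. Then
$$L_{j+1}\ge L_B+(1-x)r(X)+x'r(X').$$
Put $g=(1-x)\beta(X)+x'\beta(X')\le1$. Since $\kappa(X),\kappa(X')\ge\kappa(B)$, we get
$$y_{j+1}\ge e^{-u_{j+1}}\Big(\frac{L_B}{\kappa(B)}+g\Big)\ge\frac{L_B}{\kappa(B)}+g-(\rho+1)u_{j+1}.$$
Averaging over the two choices of $X$ within $B$ shows that $\mathbb Eg=\mathbb E\beta(X_{j+1})$. Together with (4.1), this gives
$$\rho\ge\mathbb Ey_{k-1}\ge\sum_{j=1}^{k-1}\mathbb E\big[\beta(X_j)-(\rho+1)u_j\big]\ge\frac{3(k-1)}8-(\rho+1)\ln W .$$
Hence $(\rho+1)(1+\ln W)\ge3k/8$. Since $\rho\ge1$, the theorem follows. $\square$

For $W=n^\varepsilon$ with $\varepsilon\ge1/\log n$, the bound is $\Omega(1/\varepsilon)$.

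## 5 The unit capacity case

The expanders considered in [12] have competitive ratio $\Omega(\log n/\log\log n)$. In this section we use Lemma 2.1 to build graphs with only polylogarithmically smaller expansion and a constant ratio.

**THEOREM 5.1.** *For every integer $k\ge2$ there are arbitrarily large graphs with unit capacities, maximum degree at most $(4k+1)^2$, edge expansion at least $(\log n)^{-1-3/\log k}$, and a linear routing of ratio $4k+1$.*

*Proof.* Put $\kappa=4k+1$. We construct graphs $G_j$ with $\kappa y_j$ *free* nodes, where $y_j$ is a multiple of $\kappa$. Let $G_0$ be the complete graph on $\kappa^2$ nodes, all of them free.

To build $G_{j+1}$, put $q=4y_j$ and take a copy of $G_j$ for each node of the Hamming graph $K_q^k$. Realize each edge of $K_q^k$ by an edge between free nodes of the two copies, using no node twice. This uses fewer than $4ky_j$ free nodes in each copy. Exactly $y_j$ of the unused ones remain free. Thus $y_{j+1}=4^ky_j^{k+1}/\kappa\ge y_j^k$, and $G_j$ has $n_j=\kappa^{j+1}y_j$ nodes. All degrees are at most $\kappa^2$.

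Fix $G=G_L$, and give each node the weight $b=\kappa^{-L}/2$. Let $H_j$ be $G$ with all copies of $G_j$ contracted. We claim that $H_j$ has a linear routing of ratio $\kappa$ with $\sum_vbn_j|f_v|\le1/2$.

This is trivial for $j=L$. For $j<L$, the graph $H_{j+1}$ arises from $H_j$ by contracting Hamming graphs with $q=4y_j$. Each node has at most $y_j$ edges leaving its Hamming graph, and its weight is $bn_j\le y_j/2$. Claim A.1 and Lemma 2.1 now give the claim, because $2k+(1+\kappa)/2=\kappa$.

One more application, to the complete graphs $G_0$, gives a linear routing of ratio $\kappa$ in $G$ with $\sum_v|f_v|\le\kappa^L$. Let $\mu$ be its common distribution. For $|U|\le n/2$, the flows $f_v$ carry a total of at least
$$|U|(1-\mu(U))+(n-|U|)\mu(U)\ge|U|$$
across the boundary of $U$. So the expansion is at least $\kappa^{-L}$. Finally, $\log n\ge k^L$ and $\kappa\le8k$ give $\kappa^L\le(\log n)^{1+3/\log k}$. $\square$

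## 6 Open problems

Our bounds leave a gap between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-4}\log(1/\varepsilon))$. An upper bound of $O(1/\varepsilon)$ would contain Räcke's theorem as the case $\varepsilon=1/\log n$.

The proof of Theorem 2.1 uses exactly optimal partitions and subsets, and we make no claim about running time. Can suitable capacities be found in polynomial time?

Finally, the lower bound uses graphs of poor expansion. Does a polylogarithmic change of capacities give a constant ratio in every bounded-degree expander?

## References

[1] N. Alon, R. M. Karp, D. Peleg, and D. West, *A graph-theoretic game and its application to the k-server problem*, SIAM J. Comput., 24 (1995).

[2] Y. Bartal, N. Linial, M. Mendel, and A. Naor, *On metric Ramsey-type phenomena*, Ann. of Math., 162 (2005).

[3] Y. Bartal and S. Leonardi, *On-line routing in all-optical networks*, Theoret. Comput. Sci., 221 (1999).

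[4] C. Chekuri, S. Khanna, and F. B. Shepherd, *Multicommodity flow, well-linked terminals, and routing problems*, STOC, 2005.

[5] J. Chuzhoy and R. Nimavat, *Large minors in expanders*, arXiv:1901.09349, 2019.

[6] J. Chuzhoy and M. Parter, *Fully dynamic algorithms for graph spanners via low-diameter router decomposition*, SODA, 2025.

[7] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280, 2026.

[8] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, *The expander hierarchy and its applications to dynamic graph algorithms*, SODA, 2021.

[9] C. Guo, H. Wu, K. Tan, L. Shi, Y. Zhang, and S. Lu, *DCell: a scalable and fault-tolerant network structure for data centers*, SIGCOMM, 2008.

[10] B. Haeupler, D. E. Hershkowitz, and Z. Tan, *New structures and algorithms for length-constrained expander decompositions*, FOCS, 2024.

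[11] M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, *Semi-oblivious routing: lower bounds*, SODA, 2007.

[12] M. T. Hajiaghayi, R. D. Kleinberg, T. Leighton, and H. Räcke, *New lower bounds for oblivious routing in undirected graphs*, SODA, 2006.

[13] M. Imase and B. M. Waxman, *Dynamic Steiner tree problem*, SIAM J. Discrete Math., 4 (1991).

[14] J. Komlós and E. Szemerédi, *Topological cliques in graphs II*, Combin. Probab. Comput., 5 (1996).

[15] M. Krivelevich, *Expanders – how to find them, and what to find in them*, Surveys in Combinatorics, 2019.

[16] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999).

[17] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth*, FOCS, 1997.

[18] M. Mendel and A. Naor, *Ramsey partitions and proximity data structures*, J. Eur. Math. Soc., 9 (2007).

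[19] S. Plotkin, S. Rao, and W. D. Smith, *Shallow excluded minors and improved graph decompositions*, SODA, 1994.

[20] H. Räcke, *Minimizing congestion in general networks*, FOCS, 2002.

[21] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, STOC, 2008.

[22] I. Tomon, *Robust (rainbow) subdivisions and simplicial cycles*, Advances in Combinatorics, 2024.

[23] L. G. Valiant and G. J. Brebner, *Universal schemes for parallel communication*, STOC, 1981.

## A Appendix

The Hamming graph $K_q^k$ has node set $\{1,\dots,q\}^k$. Two nodes are adjacent if they differ in exactly one coordinate.

**CLAIM A.1. (HAMMING ROUTING)** *With uniform capacities, $K_q^k$ has a linear routing of ratio $2k$ such that $\sum_v|f_v|\le2/q$ on every edge.*

*Proof.* As in [23], replace the coordinates one after another by uniformly random values. If every node starts with one unit, then every node holds one unit after each step. An edge is used in only one step, and it carries $1/q$ in each direction. The ratio follows because all degrees are less than $kq$. $\square$

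**CLAIM A.2. (MINORS WITH SMALL BRANCH SETS)** *Consider a graph with $s\ge N_0$ nodes and at most $\Delta=4s^\gamma$ edges at each node. Suppose that every set $X$ of at most $s/2$ nodes has at least $\phi|X|$ outgoing edges, where $\phi=s^{-\gamma}$. Put $q=\lceil s^\gamma\rceil$ and $k=\lceil1/(4\gamma)\rceil$. Then the graph contains $K_q^k$ as a minor, with branch sets of at most $s^{4\gamma}$ nodes.*

*Proof.* Note that $s^{1/4}\le q^k\le s^{1/2}$. We maintain a partition of the nodes into sets $A$, $R$ and $F$, with all nodes initially in $F$. The set $A$ is the union of the branch sets for an induced subgraph of $K_q^k$. At most $\phi|R|/2$ edges join $R$ to $F$. Until all of $K_q^k$ is represented, apply the first possible rule.

1. If a branch set has no neighbor in $F$, move it to $R$.
2. If a nonempty $X\subset F$ with $|X|\le|F|/2$ has at most $\phi|X|/2$ edges to $F\setminus X$, move it to $R$.
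3. Otherwise choose an unrepresented node of $K_q^k$. For each of its represented neighbors, choose a node of $F$ adjacent to that branch set. Join the chosen nodes to one node of $F$ by shortest paths in $F$, and make the result a new branch set.

When Rule 3 is applied, balls in $F$ grow by a factor $1+\phi/(2\Delta)$ until they contain more than half of $F$. The new branch set therefore has $O(kq\Delta\phi^{-1}\log s)\le s^{4\gamma}$ nodes. All rules preserve the invariants, and $|A|\le s^{1/2+4\gamma}$.

Suppose that $|R|\le s/10$ before a step. Afterwards $|R|\le3s/5$, so at least $\frac23\phi|R|$ edges leave $R$. On the other hand, at most $\phi|R|/2+\Delta|A|$ edges leave $R$. Hence $|R|\le6\Delta|A|/\phi\le s/10$ again, and $F$ never becomes empty.

Rules 2 and 3 shrink $F$, and Rule 1 is applied at most as often as Rule 3. The process therefore stops, and at that point all of $K_q^k$ is represented. $\square$
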